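# On the Almost Everywhere Convergence of Local Polynomial Regression Estimates under an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X,Y)$ take values in $R^d\times R$, let $\mu$ be the law of $X$, and let $m(x)=E(Y\mid X=x)$. Nearest neighbor and kernel averages converge to $m(x)$ at $\mu$-almost every $x$ without any regularity of $\mu$ or $m$. We decide whether the ordinary, unregularized local polynomial estimate has this property, for every degree $\ell\ge1$ and the kernels $(1-\|v\|^\alpha)_+^\gamma$, $\alpha,\gamma\ge1$. The answer depends on the dimension.

If $d=1$ and $E|Y|^p<\infty$ for some $p>2$, the estimate converges almost surely at $\mu$-almost every $x$, simultaneously for all bandwidths $h_n\to0$ with $h_n\ge n^{-a}$, where $0<a<1$. Moments of order less than 2 are not enough. If $d\ge2$, then for every nonrandom sequence $h_n\to0$ there is a distribution, with $Y=m(X)$ and $m$ bounded and continuous, for which the estimate is almost surely unbounded at $\mu$-almost every $x$. Convergence in probability at a random point holds in every dimension when $EY^2<\infty$, $h_n\to0$ and $nh_n^d\to\infty$.

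## 1. Introduction and the main results

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. Fix a norm on $R^d$, for instance the Euclidean or the maximum norm, and put

$$K(v)=(1-\|v\|^\alpha)_+^\gamma,\qquad K_{x,h}(y)=K\Big(\frac{y-x}{h}\Big),\qquad \alpha,\gamma\ge1. \tag{1}$$

This family contains the triangular, Epanechnikov, biweight and tricube kernels. Fix $\ell\ge1$, and let $\mathcal P$ be the space of real polynomials on $R^d$ of degree at most $\ell$. Choose $\hat q\in\mathcal P$ to minimize

$$\sum_{i=1}^nK_{x,h}(X_i)\,(Y_i-q(X_i))^2 . \tag{2}$$

The local polynomial estimate is $m_{n,h}(x)=\hat q(x)$; see [5], [6]. If the minimizers do not all agree at $x$, we put $m_{n,h}(x)=0$. None of the results depends on this convention.

For local averages there is a distribution-free theory, which began with Stone [1]. Devroye [2] proved convergence at $\mu$-almost every point for arbitrary $\mu$ (see also [4]). Wei and Su [3] obtained a rate for this convergence when $m$ is Lipschitz. These proofs compare the estimate with averages over balls, and they use the fact that the weights are nonnegative and suitably bounded.

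Local polynomial weights have neither property, and the results known to us for them are of two kinds.

- Some alter the estimate. Stone [1] trimmed the local linear weights, and Kohler [7] bounded the coefficients of the polynomial. Both obtained universal consistency in the integrated sense.
- Others restrict the design. They assume a regular density [6], [8], a density with prescribed behavior at the point [9], or a regular density on a manifold [10], together with continuity or smoothness of $m$.

A related difficulty is known in analysis. A least squares fit is an average with a matrix weight, and a natural maximal operator for such averages is unbounded [11].

We study the estimate (2) itself, with $\mu$ arbitrary. For $0<a<1/d$, consider the following condition on the bandwidths:

$$(\mathrm I)\qquad h_n\to0,\qquad h_n\ge n^{-a}.$$

**Theorem 1.** *If*

(i) $d=1$ *and* $0<a<1$,

(ii) $E|Y|^p<\infty$ *for some* $p>2$,

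*then for $\mu$-almost every $x$, with probability one,*

$$m_{n,h_n}(x)\to m(x)\quad\text{for all sequences }(h_n)\text{ satisfying (I)}. \tag{3}$$

Nothing is assumed about $\mu$, and $m$ need not be continuous. Since (3) holds for all sequences at once, the bandwidth may depend on $x$ and on the data. For example, let $H_n(x)$ be the distance from $x$ to its $k_n$-th nearest neighbor, where $k_n/n\to0$. Then (3) applies to $h_n=\max(H_n(x),n^{-a})$. With the tricube kernel this is Cleveland's smoother [5], without robustness iterations and with a floor on the bandwidth.

The next theorem shows that the restriction to $d=1$ is necessary, that moments of order below 2 are insufficient, and that some floor is needed.

**Theorem 2.** *In* (i) *and* (ii), *let $h_n\to0$ be any nonrandom positive sequence.*

(i) *If $d\ge2$, there are a compactly supported $\mu$ and a bounded continuous $m$ such that, with $Y=m(X)$,*

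$$\limsup_{n\to\infty}|m_{n,h_n}(x)|=\infty\quad\text{a.s., for }\mu\text{-almost every }x. \tag{4}$$

(ii) *If $d=1$, there is a distribution with $E|Y|^p<\infty$ for all $0<p<2$ for which* (4) *holds and $m_{n,h_n}(X)$ does not tend to $m(X)$ in probability.*

(iii) *If $d=1$, $k_n\ge\ell+2$ and $k_n/n\to0$, there is a distribution with $|Y|=1$ and $m=0$ for which $m_{n,H_n(X)}(X)$ does not tend to $0$ in probability.*

Two weaker conclusions hold in every dimension.

**Theorem 3.** *Let $d\ge1$ and let $\mu$ be arbitrary.*

(i) *If $EY^2<\infty$ and the nonrandom bandwidths satisfy $h_n\to0$, $nh_n^d\to\infty$, then $m_{n,h_n}(X)\to m(X)$ in probability.*

(ii) *Let $0<a<1/d$ and $E|Y|^p<\infty$ for some $p>2$. Suppose that $|m(x)-m(y)|\le\omega(\|x-y\|)$, where $\omega$ is nondecreasing and $\int_0^1\omega(t)^2\,dt/t<\infty$. Then* (3) *holds with probability one for $\mu$-almost every $x$.*

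We do not settle the case $p=2$ of Theorem 1, and our proof of that theorem does not cover the uniform kernel.

The main step is Lemma 5, a maximal inequality for truncated least squares weights. It rests on a division property of polynomials in one variable (Lemma 3), which makes the weights at different scales almost orthogonal.

In the plane the following can happen. Rare and remote observations impose a linear constraint on the fit, and this turns a small o scillation of $m$ in one coordinate into a slope in the other. The remote observations are absent from smaller samples, so one oscillation can spoil the estimate at arbitrarily many scales.

The leave-one-out symmetry in Lemma 1, the shifted dyadic systems and Cotlar-type summation in Lemma 5, and the gliding hump in the proof of Theorem 2 are standard devices.

## 2. Proof of the theorems

Throughout, $B(x,h)$ is the open ball, $\mu_n$ is the empirical measure of $X_1,\dots,X_n$, and $D=\dim\mathcal P$. The letter $C$ denotes constants that may change from line to line. In Lemmas 3–5 they depend only on $\ell,\alpha,\gamma$. For sets not shown to be measurable, $\mu$ means outer measure. When $x$ and $h$ are fixed we write $K$ for $K_{x,h}$.

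We use two known facts.

**(F1)** For $\mu$-almost every $x$, $\liminf_{h\to0}h^{-d}\mu(B(x,h))>0$. If $f\in L^1(\mu)$, then for $\mu$-almost every $x$ the $\mu$-averages of $|f|$ over the balls $B(x,h)$ are bounded in $h$. See [2], [3].

**(F2)** Let $P_n$ be the empirical measure of a sample from $P$. For a Vapnik–Chervonenkis class of sets $A$, almost surely for all large $n$ and all $A$ in the class,

$$|P_n(A)-P(A)|\le C\Big(\sqrt{P(A)\log n/n}+\log n/n\Big).$$

This follows from [12, Theorem 5.1] and the Borel–Cantelli lemma. Also, $\sup_A|P_n(A)-P(A)|\to0$ in probability, uniformly in $P$; see [12].

We need a formula for the estimate. Let

$$\lambda=\min\Big\{\int Ku^2\,d\mu_n:\ u\in\mathcal P,\ u(x)=1\Big\}, \tag{5}$$

and let $u$ attain the minimum. Thus $\lambda$ is the Christoffel function of $K\mu_n$ at $x$. For $v\in\mathcal P$ the polynomial $v-v(x)u$ vanishes at $x$, so it is orthogonal to $u$. Hence

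$$\int Kuv\,d\mu_n=\lambda v(x),\qquad v\in\mathcal P. \tag{6}$$

Suppose that $\lambda>0$. For a function $Z$ of $(X,Y)$, with sample values $Z_i$, put

$$L(Z)=\frac1{n\lambda}\sum_{i=1}^nK(X_i)u(X_i)Z_i .$$

The normal equations and (6) give $m_{n,h}(x)=L(Y)$. We also have $L(1)=1$ and, by the Cauchy–Schwarz inequality,

$$L(Z)^2\le\frac1{n\lambda}\sum_{X_i\in B(x,h)}Z_i^2 . \tag{7}$$

**Lemma 1.** *For a Borel set $A\subset R^d$ put*

$$\delta_A(x)=\inf\big\{\mu\{y\in A:|u(y)|\ge1/D\}:\ u\in\mathcal P,\ u(x)=1\big\}.$$

*Then $\mu\{x\in A:\delta_A(x)<E\}\le D(D+1)E$ for every $E>0$.*

**Proof.** Call this set $G$. It is relatively open in $A$, and we may suppose that $\mu(G)>0$. Draw $\xi_0,\dots,\xi_D$ independently from $\mu(\cdot\mid G)$.

The $D+1$ evaluation functionals on $\mathcal P$ at these points are linearly dependent. Dividing a relation among them by its largest coefficient, we express one of them as a combination of the others with coefficients in $[-1,1]$. By symmetry, evaluation at $\xi_0$ has such an expression with probability at least $1/(D+1)$.

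Given $\xi_0=x$, choose $u$ with $u(x)=1$ and $\mu(A\cap\{|u|\ge1/D\})<E$. Such an expression forces $|u(\xi_i)|\ge1/D$ for some $i\ge1$. This has conditional probability at most $DE/\mu(G)$. ∎

Let $Q_j(x)$ be the cell containing $x$ in a cubic grid whose cells have diameter $2^{-j-2}$. Put

$$\theta_j(x)=\mu(B(x,2^{-j}))\big/\delta_{Q_j(x)}(x).$$

Apply Lemma 1 to each cell $Q$ with $E=\mu(Q^*)/s$, where $Q^*$ is the $2^{-j}$-neighborhood of $Q$. The sets $Q^*$ have bounded overlap, so

$$\mu\{\theta_j>s\}\le C/s. \tag{8}$$

**Lemma 2.** *Let $0<a<1/d$, $\nu=(1-ad)/2$ and $E|Y|^p<\infty$. Put $\Phi=|Y|^p+E(|Y|^p\mid X)$. For $\mu$-almost every $x$ there is $h_0\in(0,1]$ such that, almost surely, the following hold for all large $n$ and all $h\in[n^{-a},h_0]$. With $M=\mu(B(x,h))$ and $2^{-j-1}<h\le2^{-j}$,*

$$nM\ge n^\nu,\qquad \mu_n(B(x,h))\le2M,\qquad \lambda\ge\frac{M}{C\theta_j(x)}\ge\frac M{\log^3n}, \tag{9}$$

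$$\frac1n\sum_{X_i\in B(x,h)}\Phi_i\le M\log^6n. \tag{10}$$

**Proof.** By (8) and the Borel–Cantelli lemma, for $\mu$-almost every $x$ we have $\theta_j(x)\le j^2$ for large $j$. Note that $j\le\log_2n$. The first inequality in (9) follows from (F1), and the second from (F2).

The sets $Q_j(x)\cap\{|u|\ge1/D\}$ with $u(x)=1$ belong to a fixed Vapnik–Chervonenkis class. Each has measure at least $M/\theta_j(x)\ge n^{\nu-1}/j^2$. By (F2), its empirical measure is eventually at least $M/(2\theta_j(x))$. On $Q_j(x)$ we have $K\ge(1-2^{-\alpha})^\gamma$. This gives the bound for $\lambda$.

For $0\le j\le r$, let $S_{rj}$ be the sum of the $\Phi_i$ with $i\le2^r$ and $X_i\in B(x,2^{-j})$. By (F1) and Markov's inequality,

$$P\{S_{rj}>r^32^r\mu(B(x,2^{-j}))\}\le C(x)r^{-3}.$$

These probabilities are summable over all pairs $(r,j)$. Take $2^{r-1}<n\le2^r$. Since $\mu(B(x,2^{-j}))\le\theta_j(x)M\le j^2M$, (10) follows. ∎

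In Lemmas 3–5, $d=1$. For a bounded interval $W$ of length $|W|$, write

$$\|g\|_W=\max_{0\le i\le\ell}|W|^i\sup_W|g^{(i)}|.$$

**Lemma 3.** *Let $W$ be a bounded open interval, and let $u\in\mathcal P$ satisfy $\sup_W|u|\ge1$. If $g\in C^\ell(R)$ vanishes outside $W$, there is $v\in\mathcal P$ such that*

$$|g-v|\le C\|g\|_W\,|u|\quad\text{on }R. \tag{11}$$

*If, in addition, $u$ is the minimizer in* (5), *then*

$$\Big|\int Kug\,d\mu_n\Big|\le C\lambda\|g\|_W . \tag{12}$$

**Proof.** We may take $W=(-1,1)$. Write $u=u_1u_2$, where $u_1$ is monic and its roots $z_1,\dots,z_s$ are the complex roots of $u$ of modulus at most 2. Both factors are real, and $|u_1|\le3^\ell$ on $W$.

The other factor is $u_2(y)=u_2(0)\prod(1-y/z)$, where every $|z|>2$. Each term of this product has modulus between $1/2$ and $3/2$ on $W$. Since $\sup_W|u|\ge1$, it follows that $|u_2(0)|\ge1/C$ and $\|1/u_2\|_W\le C$.

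Put $F=g/u_2$ on $W$ and $F=0$ elsewhere. Then $F\in C^\ell(R)$, and its derivatives up to order $\ell$ are bounded by $C\|g\|_W$. Let $I$ be its Hermite interpolation polynomial, of degree less than $s$, at $\operatorname{Re}z_1,\dots,\operatorname{Re}z_s$. Take $I=0$ if $s=0$. The remainder formula gives, for every real $y$,

$$|F(y)-I(y)|\le\|F^{(s)}\|_\infty\prod_i|y-\operatorname{Re}z_i|\le C\|g\|_W|u_1(y)|.$$

Thus $v=u_2I$ satisfies (11).

For the minimizer, $u(x)=1$, so (11) gives $|v(x)|\le C\|g\|_W$. Now (12) follows by applying (6) to $v$, and (11) and (5) to $g-v$. ∎

**Lemma 4.** *Let $J$ be a bounded interval of positive length and let $E>0$. Let $\Gamma(J,E)$ be the set of $x$ for which there are $h\ge|J|/100$ and $u\in\mathcal P$ with*

$$u(x)=1,\qquad\sup_J|u|\ge1,\qquad\int K_{x,h}\min(u^2,1)\,d\mu<E\sup_JK_{x,h}.$$

*Then $\mu(\Gamma(J,E))\le CE$.*

**Proof.** Write $\Gamma=\Gamma(J,E)$, and suppose that $J$ has endpoints $\pm1$. Put $A_0=[-2,2]$ and $A_i=(2^i,2^{i+1}]$ for $i\ge1$. The half-line $x<-2$ is treated symmetrically.

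If $x\in\Gamma\cap A_i$, then $h\ge|A_i|/200$. For $i\ge1$ this holds because $K_{x,h}$ is not identically zero on $J$. Cut $A_i$ into 400 equal intervals. On the interval $A$ containing $x$ the kernel is bounded below, so $\delta_A(x)<CE$. By Lemma 1,

$$\mu(\Gamma\cap A_i)\le CE\qquad(i\ge0). \tag{13}$$

Now take a point $x\in\Gamma\cap A_N$, with its $h$ and $u$. Call $i\ge1$ exceptional if $u$ has a complex root $z$ with $2^{i-1}\le|z|\le2^{i+2}$. At most $4\ell$ indices are exceptional. For any other $i\ge1$, every root $z$ satisfies

$$|y-z|\ge|y_0-z|/4\qquad(y\in A_i,\ y_0\in J),$$

and hence $|u|\ge4^{-\ell}$ on $A_i$.

For $1\le i<N$, the interval $A_i$ lies between $J$ and $x$, so $K_{x,h}\ge\sup_JK_{x,h}$ there. The nonexceptional $A_i$ with $1\le i<N$ therefore have total measure at most $16^\ell E$. Using (13) for the remaining indices, we get $\mu(\Gamma\cap[-2,2^{N+1}])\le CE$. This holds for every $N$ such that $\Gamma$ meets $A_N$, which proves the lemma. ∎

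Fix a smooth function $\varphi:R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Given $x$, $h$, $T\ge2$ and $u\in\mathcal P$ with $u(x)=1$, put

$$\chi(y)=\varphi(u(y)/T)\,\varphi((y-x)/h).$$

The open set $\{y:|y-x|<2h,\ |u(y)|<2T\}$ has at most $2\ell+1$ components, which we call *pieces*. For each piece $W$ the function $\chi_W=\chi1_W$ is smooth on $R$, and

$$\|\chi_W\|_W\le C,\qquad\|u\chi_W\|_W\le CT,\qquad\sup_W|u|\ge1. \tag{14}$$

The first two bounds follow from Markov's inequality for the derivatives of a polynomial and from $|W|\le4h$. For the last, either $W$ contains $x$, or $|u|=2T$ at an endpoint of $W$.

By Lemma 3 and (14), we can fix $C_0\ge1$ such that the minimizer in (5) always satisfies

$$\Big|\int Ku\chi_Wg\,d\mu_n\Big|\le(C_0-1)\lambda\|g\|_W,\qquad g\in C^\ell(R). \tag{15}$$

We now consider arbitrary triples $(h,u,\lambda)$ with $0<h\le1$, $u\in\mathcal P$, $u(x)=1$ and $\lambda>0$. Such a triple is called *$T$-admissible at $x$* if

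$$\int K\min(u^2,4T^2)\,d\mu\le2\lambda \tag{16}$$

and, for every piece $W$ and every $g\in C^\ell(R)$,

$$\Big|\int Ku\chi_Wg\,d\mu\Big|\le C_0\lambda\|g\|_W . \tag{17}$$

This definition does not involve the sample.

**Lemma 5.** *Let $f\in L^2(\mu)$, $T\ge2$ and $\eta>0$. Let $F$ be the set of $x$ at which some $T$-admissible triple satisfies $|\int Ku\chi f\,d\mu|>\eta\lambda$. Then*

$$\mu(F)\le C\eta^{-2}\log T\int f^2\,d\mu .$$

**Proof.** Put $\eta_1=\eta/(2\ell+1)$. For each $x\in F$ fix a triple, a piece $W$ and a sign such that $v=\pm u\chi_W$ satisfies $\int Kvf\,d\mu\ge\eta_1\lambda$. By the Cauchy–Schwarz inequality and (16),

$$\lambda\le2\eta_1^{-2}\,\sup_WK\int_Wf^2\,d\mu. \tag{18}$$

Consider the two dyadic systems $\{2^{-j}([0,1)+i)\}$ and $\{2^{-j}([0,1)+i+(-1)^j/3)\}$. Within each system, any two intervals are nested or disjoint. At generation $j$ the endpoints of the two systems are at least $2^{-j}/3$ apart. Hence the concentric triple $3W$ lies in an interval $J$ of one of the systems, with $|J|\le18|W|\le72h$. We treat the two systems separately, so we may assume that all the chosen intervals $J$ belong to one system.

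Put

$$w=K/\sup_JK,\qquad e=\lambda/\sup_JK,\qquad\psi=wv.$$

Then $0\le w\le1$ on $J$, and

$$\int\psi^2d\mu\le\int wv^2d\mu\le2e,\qquad\Big|\int\psi g\,d\mu\Big|\le C_0e\|g\|_J,\qquad\int\psi f\,d\mu\ge\eta_1e. \tag{19}$$

Moreover,

$$|v^{(i)}|\le CT|J|^{-i}\ \text{ on }R\quad(0\le i\le\ell),\qquad |w'|\le C/|J|\ \text{ a.e. on }W. \tag{20}$$

The first assertion is (14). For the second, let $\beta=\sup_{y\in W}(1-|y-x|/h)>0$. Then $|K'|\le C\beta^{\gamma-1}/h$ on $W$, while

$$\sup_JK\ge\min(1,\beta+|W|/h)^\gamma\ge\beta^{\gamma-1}|W|/(4h).$$

Call $J$ *heavy* if the $\mu$-average of $f$ over $J$ exceeds $\eta_1/(2C_0)$ in absolute value, and *light* otherwise.

*Heavy intervals.* The lengths of the chosen intervals are bounded, so each heavy one lies in a maximal heavy one $\hat J$. The maximal intervals are disjoint, and

$$\sum\mu(\hat J)\le C\eta^{-2}\int f^2d\mu.$$

It remains to count the points $x$ for which $J\subset\hat J$ but $x\notin\hat J$. Let $b$ be the endpoint of $\hat J$ nearest to $W$, and let $\rho=\operatorname{dist}(W,b)$. Since $3W\subset\hat J$, we have $\rho\ge|W|$. If $2^i\le\rho<2^{i+1}$, then

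$$W\subset V=\{y\in\hat J:\ 2^i\le|y-b|\le2^{i+2}\},\qquad h\ge\rho\ge|V|/3.$$

By (14), (16) and (18), $x\in\Gamma(V,\,5\eta_1^{-2}\int_Vf^2d\mu)$. No point lies in more than six of the intervals $V$. Lemma 4 shows that these $x$ have measure at most $C\eta^{-2}\int f^2d\mu$.

*Light intervals.* For a given $J$, the numbers $e$ are bounded, by (18). Among the points attached to $J$, choose one whose $e$ is at least half the supremum. Denote its data by $e_J,w_J,v_J,\psi_J,W_J$. Every point attached to $J$ lies in $\Gamma(J,5e_J)$. By Lemma 4 it suffices to prove

$$S=\sum_Je_J\le C\eta^{-2}\log T\int f^2d\mu \tag{21}$$

for every finite family of light intervals.

Remove the mean by putting $\tilde\psi_J=\psi_J-1_J\int\psi_J\,d\mu/\mu(J)$. Since $J$ is light, (19) gives

$$\int\tilde\psi_J^2\,d\mu\le2e_J,\qquad\int\tilde\psi_Jf\,d\mu\ge\frac{\eta_1e_J}2,\qquad\Big|\int\tilde\psi_Jg\,d\mu\Big|\le2C_0e_J\inf_{c\in R}\|g-c\|_J. \tag{22}$$

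Functions attached to disjoint intervals are orthogonal. Let $J'\subset J$ with $|J'|=2^{-s}|J|$, $s\ge1$, and put

$$A(J,J')=\int\tilde\psi_J\tilde\psi_{J'}\,d\mu=\int w_Jv_J\tilde\psi_{J'}\,d\mu,\qquad e(J,J')=\int_{J'}w_Jv_J^2\,d\mu.$$

The Cauchy–Schwarz inequality gives

$$|A(J,J')|\le\sqrt{2e_{J'}\,e(J,J')}. \tag{23}$$

For a second bound we may suppose that $J'$ meets $W_J$. Let $w_0$ be the infimum of $w_J$ on $J'\cap W_J$. On this set $0\le w_J-w_0\le\min(w_J,C2^{-s})$, by (20). Hence

$$\int_{J'}(w_J-w_0)^2v_J^2\,d\mu\le C2^{-s}e(J,J').$$

Also by (20), $\inf_c\|v_J-c\|_{J'}\le CT2^{-s}$. Apply the last inequality of (22), for $J'$, to $w_0v_J$, and the Cauchy–Schwarz inequality to $(w_J-w_0)v_J$. This gives

$$|A(J,J')|\le CT2^{-s}e_{J'}+C2^{-s/2}\sqrt{e_{J'}\,e(J,J')}. \tag{24}$$

For fixed $s$, each $J'$ has at most one ancestor $J$, and $\sum_{J'}e(J,J')\le2e_J$. By (23) and (24), the pairs with this value of $s$ contribute at most $C\min(1,T2^{-s}+2^{-s/2})S$. Summing over $s$ and adding the diagonal terms, we obtain

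$$\int\Big(\sum_J\tilde\psi_J\Big)^2d\mu\le CS\log T.$$

By (22), $\eta_1S/2\le(CS\log T\int f^2d\mu)^{1/2}$. This is (21). ∎

The last lemma is the basis of the planar example. Let $A\ge10$, and let $r>A$ be a multiple of 4. Define a random vector $\xi=(\xi',\xi'')$ as follows:

- with probability $A^{-3}$ it equals $(A,0)$;
- with probability $r^{-3}$ it is uniform on the grid $\{r,2r,\dots,(\ell+1)r\}^2$;
- with probability $r^{-3}$ it is uniform on $\{(ir^3,ir^3):1\le i\le\ell+1\}$;
- otherwise it equals $(1,0)$ or $(-1,0)$, with equal probabilities.

Values of the second and third kinds are called *remote*. Let $\sigma$ be an independent symmetric sign, and put $Z=\xi+(0,\sigma)$.

**Lemma 6.** *Let $d=2$, and let $q_r\in\mathcal P$ minimize $E(\sigma-q(Z))^2$. Then $q_r$ is unique, and for fixed $A$ and all large $r$,*

$$|q_r(A,1)|>A/4,\qquad|q_r(A,-1)|>A/4.$$

**Proof.** A polynomial in $\mathcal P$ is determined by its values on a translate of the grid, so $q_r$ is unique. Since $Eq_r(Z)^2\le1$, we have $|q_r|\le Cr^{3/2}$ at the remote values of $Z$.

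Interpolation on the grid shows that the coefficients of degree $i$ of $q_r(z_1,1+z_2)$ are $O(r^{3/2-i})$. Those of degree at least 2 therefore tend to zero. Interpolation along the diagonal shows that the derivative of $q_r(t,1+t)$ at $t=0$ is $O(r^{-3/2})$. The values of $q_r$ at the four points $(\pm1,\pm1)$ are bounded. Hence the coefficients of $q_r$ are bounded, and every limit point has the form $c_0+c_1(z_2-z_1)$.

Consider the normal equations $E(\sigma-q_r(Z))v(Z)=0$ for $v=1$ and $v=z_2-z_1$. By the Cauchy–Schwarz inequality, the remote values contribute $O((r^2r^{-3})^{1/2})=o(1)$. The limit is thus the linear regression of $\sigma$ on $\sigma-\zeta$, where $\zeta$ is independent of $\sigma$, equals $A$ with probability $A^{-3}$, and is otherwise a symmetric sign. So

$$c_1=\frac1{1+\operatorname{Var}\zeta}\ge\frac13,\qquad c_0=c_1A^{-2}.$$

At $(A,\pm1)$ the limit has absolute value at least $(A-2)/3>A/4$. ∎

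**Proof of Theorem 1.** Fix a large integer $t_0$. Write

$$Z_{t_0}=Y1_{\{|Y|\le2^{t_0}\}}-g(X),\qquad Z_t=Y1_{\{2^{t-1}<|Y|\le2^t\}}\quad(t>t_0),$$

and $f_t(x)=E(Z_t\mid X=x)$. Here $g$ is smooth with compact support, $|g|\le2^{t_0}$, and $g$ is chosen so that $\int f_{t_0}^2d\mu\le2^{-(p-2)t_0}$. For all $t\ge t_0$ we then have

$$|Z_t|\le2^{t+1},\qquad\int f_t^2\,d\mu\le C2^{-(p-2)t},$$

with $C$ independent of $t_0$.

Let $F_t$ be the union of $\{|f_t|>t^{-2}\}$ and the set given by Lemma 5 for $f=f_t$, $T=4^t$, $\eta=t^{-2}$. Then

$$\mu\Big(\bigcup_{t\ge t_0}F_t\Big)\le C\sum_{t\ge t_0}t^52^{-(p-2)t}. \tag{25}$$

Fix $x$ outside this union such that Lemma 2 applies and $m(x)=g(x)+\sum f_t(x)$. Then

$$|m(x)-g(x)|\le\sum_{t\ge t_0}t^{-2}. \tag{26}$$

The statements that follow hold almost surely for large $n$, uniformly in $h\in[n^{-a},h_0]$. Let $u$ and $\lambda$ be given by (5).

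Let $\Delta$ be the largest difference between the empirical and the true probability of $\{X\in I,\ Y\in I'\}$, over all intervals $I\subset B(x,h)$ and $I'\subset R$. By (F2) and (9),

$$\Delta\le C\sqrt{M\log n/n}\le\lambda n^{-\nu/3}. \tag{27}$$

A continuous function of bounded variation that vanishes outside $B(x,h)$ is a superposition of indicators of subintervals, with total absolute weight at most its variation. Its integrals against $\mu_n$ and $\mu$ therefore differ by at most $\Delta$ times its variation.

Let $t_n$ be the largest integer with $2^{t_n}\le n^{\nu/20}$. Let $t_0\le t\le t_n$ and $T=4^t\le n^{\nu/10}$. The variation of $K\min(u^2,4T^2)$ is at most $CT^2$. For $G\in C^\ell(R)$, the variation of $Ku\chi_WG$ is at most $CT\|G\|_W$. Thus (5), (15) and (27) imply (16) and (17). In other words, $(h,u,\lambda)$ is $T$-admissible at $x$. Since $x\notin F_t$,

$$\Big|\int Ku\chi f_t\,d\mu\Big|\le t^{-2}\lambda .$$

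The positive and negative level sets of the truncations of $Y$ are intervals. The same superposition argument therefore shows that the sample mean of $(Ku\chi)(X)Z_t$ differs from this integral by at most

$$C_gT2^t\Delta\le\lambda n^{-\nu/6},$$

where $C_g$ depends on $g$. On $B(x,h)$ we have $|u|(1-\chi)\le u^2/T$. By (5), the sample mean of $(Ku(1-\chi))(X)Z_t$ is thus at most $2^{t+1}\lambda/T$ in absolute value. Altogether,

$$|L(Z_t)|\le t^{-2}+2^{1-t}+n^{-\nu/6}\qquad(t_0\le t\le t_n). \tag{28}$$

For the remaining tail, (7), (9) and (10) give

$$L\big(Y1_{\{|Y|>2^{t_n}\}}\big)^2\le2^{-(p-2)t_n}\log^9n\to0. \tag{29}$$

Finally, apply (12) to $(g(y)-g(x))\varphi((y-x)/h)$ on $W=(x-2h,x+2h)$. This gives

$$|L(g(X))-g(x)|\le C_gh. \tag{30}$$

Since $t_nn^{-\nu/6}\to0$, (26) and (28)–(30) show that almost surely, for all sequences satisfying (I),

$$\limsup_{n\to\infty}|m_{n,h_n}(x)-m(x)|\le\sum_{t\ge t_0}(2t^{-2}+2^{1-t}).$$

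Both this bound and the right side of (25) tend to zero as $t_0\to\infty$. In particular, $\mu$-almost every $x$ avoids the set in (25) for infinitely many $t_0$. The theorem follows. ∎

**Proof of Theorem 2.** For (i) it suffices to take $d=2$. When the data and $x$ lie in a plane, only the restrictions of the polynomials to that plane matter.

Call a finitely supported distribution of $(X,Y)$ *$\varepsilon$-bad* if there is a set of atoms of $X$, of total probability at least $1-\varepsilon$, with the following property. For each atom $x$ in the set there is $n=n(x)\ge1/\varepsilon$ such that, with probability at least $1-\varepsilon$, the minimizer of (2) for $h=h_n$ is unique and $|m_{n,h_n}(x)|>1/\varepsilon$.

Let $S$ be finitely supported, let $Y_0$ be a function of $S$, and let $\varepsilon>0$ be small. We first construct a finitely supported $V$, independent of $S$, with $\|V\|\le\varepsilon$, and a function $U$ of $V$, such that $(S+V,\,Y_0+U)$ is $\varepsilon$-bad. In case (i) we shall have $|U|\le\varepsilon$. In case (ii) we shall have $P(U\ne0)\le\varepsilon$ and $\|U\|_{2-\varepsilon}\le\varepsilon$.

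*One step in case* (i). Choose $A\ge10$ with $\varepsilon A/4>1/\varepsilon+\max|Y_0|$, and then $N$ with $(1-A^{-3})^N<\varepsilon/2$. Let $\xi_1,\dots,\xi_N$ be independent vectors as in Lemma 6, with parameters $r_1,\dots,r_N$. Let $\sigma$ be a single independent symmetric sign. Put

$$V=\Big(\sum_{j=1}^Ns_j\xi_j',\ \ s\Big(\sigma+\sum_{j=1}^N\xi_j''\Big)\Big),\qquad U=\varepsilon\sigma,\qquad S_j=S+\Big(\sum_{i<j}s_i\xi_i',\ 0\Big).$$

The $\xi_j''$ are multiples of 4, so $V$ determines $\sigma$. We choose the parameters in the order $r_1,n_1,s_1,r_2,n_2,s_2,\dots$, and $s$ last.

Take $r_j$ so large that Lemma 6 applies and

$$2r_j^{-3}\max(1,n_1,\dots,n_{j-1})\le\varepsilon/(4N). \tag{31}$$

Next take $n_j\ge1/\varepsilon$ so large that the following two conditions hold.

(a) $h_{n_j}$ is less than half the distance between any two distinct values of $S_j$.

(b) Fix a value of $S_j$, and keep those of the first $n_j$ observations that have this value. With probability at least $1-\varepsilon/2$, their unweighted least squares fit of $\sigma$ on $\xi_j+(0,\sigma)$ is unique and exceeds $A/4$ in absolute value at $(A,\pm1)$.

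Condition (b) holds for large $n_j$ by Lemma 6 and the law of large numbers.

Only finitely many samples occur in (b). So there is $\tau_j>0$ such that its conclusion persists when the weights lie in $[1-\tau_j,1]$, and the design points and the point of evaluation are moved horizontally by at most $\tau_j$. We require $s_j,\dots,s_N,s$ to be positive and so small that:

- $S_{j+1}$ determines $(S,\xi_1',\dots,\xi_j')$, and $\|V\|\le\varepsilon$;
- at bandwidth $h_{n_j}$, two values of $S+V$ give each other weight at least $1-\tau_j$ if they have the same $S_j$, and weight zero otherwise;
- $\sum_{i>j}s_i|\xi_i'|\le\tau_js_j$.

Each requirement is met by an upper bound on each parameter in terms of earlier choices.

With probability at least $1-\varepsilon$, the point $x=S+V$ has no remote $\xi_i$ and has $\xi_j=(A,0)$ for some $j$. Fix such $x$ and $j$, and take $n=n_j$. By (31), with probability at least $1-\varepsilon/4$ no observation has a remote $\xi_i$ with $i>j$.

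The observations of positive weight are those with the same $S_j$ as $x$. They have no remote $\xi_i$ with $i<j$, since a remote value is recognized from its first coordinate. Subtract $S_j$ and divide the two coordinates by $s_j$ and $s$. This affine map preserves $\mathcal P$. Up to horizontal errors of at most $\tau_j$, it sends these observations to their values of $\xi_j+(0,\sigma)$, and $x$ to $(A,\pm1)$. Their responses are $Y_0+\varepsilon\sigma$, with $Y_0$ constant. By (b), with probability at least $1-\varepsilon$ the fit is unique and

$$|m_{n,h_n}(x)|>\varepsilon A/4-\max|Y_0|>1/\varepsilon .$$

*One step in case* (ii). Let $\xi=r$ with probability $r^{-2\ell}$, and let $\xi$ be uniform on $\{0,\dots,\ell\}$ otherwise. Put $U=Ar^\ell1_{\{\xi=r\}}$. For fixed $A$, both $P(U\neq0)$ and $\|U\|_{2-\varepsilon}$ tend to zero as $r\to\infty$. The quadratic function $E(U-q(\xi))^2$ tends to

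$$\frac1{\ell+1}\sum_{i=0}^\ell q(i)^2+\Big(A-\sum_{i=0}^\ell c_iq(i)\Big)^2,$$

where $\sum c_iq(i)$ is the coefficient of $y^\ell$ in $q$. Every $c_i$ is nonzero. The minimizer of the limit has $q(i)=\kappa Ac_i$, with $\kappa>0$ depending only on $\ell$.

Choose $A$ and then $r$ so large that the minimizer exceeds $1/\varepsilon+\max|Y_0|$ in absolute value at $0,\dots,\ell$. Choose $n$ large as in (a) and (b), and put $V=s\xi$ with $s$ small. The resulting pair is $\varepsilon$-bad, with the same $n$ for all the atoms concerned.

*Iteration.* Start with $S=0$, $Y_0=0$, and perform the step repeatedly with numbers $\varepsilon_b\le2^{-b}$. Uniqueness of the minimizer and the inequality $|m_{n,h_n}(x)|>1/\varepsilon_b$ are open conditions on $x$ and the data. At stage $b$ only finitely many configurations are involved. We may therefore make $\sum_{b'>b}\varepsilon_{b'}$ so small that perturbations of this size preserve those conditions. We also make this sum less than $\varepsilon_b/\max n(x)$, and less than a third of the distance between any two atoms of stage $b$.

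Put $X=\sum V_b$ and $Y=\sum U_b$. Each $U_b$ is a continuous function on the compact support of $X$. In case (i) the series for $Y$ converges uniformly, so $Y=m(X)$, where $m$ extends to a bounded continuous function. In case (ii) it converges in $L^p$ for every $1\le p<2$.

By the Borel–Cantelli lemma, for $\mu$-almost every $x$ the partial sum of stage $b$ belongs to the chosen set of atoms for all large $b$. At the corresponding sample size, the estimate at $x$ exceeds $1/\varepsilon_b$ in absolute value with probability at least $1-2\varepsilon_b$. In case (ii), the additional $\varepsilon_b$ allows for a nonzero later $U_{b'}$ in the sample. A second use of the Borel–Cantelli lemma gives (4). In case (ii) the sample sizes do not depend on $x$, so convergence in probability fails too.

*Proof of* (iii). Let $Y$ be a symmetric sign independent of

$$X=\sum_{b\ge1}s_b\rho_b^{\,\xi_b},$$

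where the digits $\xi_b$ are independent and uniform on $\{1,\dots,N_b\}$. Put $s_1=1$. At stage $b$ choose $n=n_b\ge b+1$ with $k_n\le n/(bN_1\cdots N_{b-1})$, and put

$$N_b=bn,\qquad\rho_b=n^{-3},\qquad s_{b+1}=s_b\rho_b^{N_b+1}.$$

The terms after the $b$-th sum to at most $s_{b+1}$. The law of $X$ has no atoms, so almost surely $k_n-1\ge\ell+1$ distinct points have positive weight and the fit is unique.

With probability tending to one as $b\to\infty$, no observation shares the first $b$ digits of $X$, and at least $k_n$ observations share the first $b-1$ digits and have a larger $b$-th digit. Let $z$ be the common partial sum of the first $b-1$ terms. These observations lie in $(z,\,z+2\rho_b(X-z)]$, and all the others are farther from $X$.

Write the estimate as $\sum w_iY_i$. By (6), $\sum w_i(X_i-z)=X-z$. Hence $\max|w_i|\ge1/(2n\rho_b)\ge n$. By the symmetry of the $Y_i$, the estimate is at least $n$ in absolute value with conditional probability at least $1/2$. ∎

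**Proof of Theorem 3.** (i) Let $2^{-j-1}<h_n\le2^{-j}$, $B=B(X,2^{-j})$ and $Q=Q_j(X)$. By (8), $\theta_j(X)=O_P(1)$. By (F1), $n\mu(B)\to\infty$ almost surely. Since $\mu(Q)\ge\mu(B)/\theta_j(X)$, also $n\mu(Q)\to\infty$ in probability.

Apply the last statement of (F2) to the observations in $Q$. The empirical and true measures of the sets $Q\cap\{|u|\ge1/D\}$ differ by $o_P(\mu(Q))$, uniformly in $u$. As in Lemma 2, it follows that

$$\mu(B)/\lambda=O_P(1),\qquad n\lambda\to\infty\ \text{ in probability}. \tag{32}$$

Given $\eta>0$, truncate $Y$ and approximate the conditional mean of the truncation. This gives $Y=g(X)+\zeta+R$, where $g$ is continuous with compact support, $\zeta$ is bounded with $E(\zeta\mid X)=0$, and $ER^2\le\eta$. Then $E(m(X)-g(X))^2\le\eta$.

By (7) and (32), $L(g(X))-g(X)\to0$ in probability. The conditional variance of $L(\zeta)$, given $X$ and the design points, is at most $C/(n\lambda)$. Finally,

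$$L(R)^2\le\frac{\mu(B)}\lambda\cdot\frac1{n\mu(B)}\sum_{X_i\in B}R_i^2 .$$

The second factor has expectation at most $C\eta$. Indeed, covering $B(y,r)$ by boundedly many sets of diameter less than $r$ shows that $\int_{B(y,r)}\mu(dx)/\mu(B(x,r))\le C$. The first factor is $O_P(1)$ and does not depend on $\eta$. Letting $\eta\to0$ proves (i).

(ii) Use the notation of Lemma 2. The hypothesis gives $\sum_{j\ge1}\omega(2^{-j})^2<\infty$. By (8) and the Borel–Cantelli lemma, $\omega(2^{-j})^2\theta_j(x)\to0$ for $\mu$-almost every $x$. By (7) and (9),

$$|L(m(X))-m(x)|^2\le C\omega(2^{-j})^2\theta_j(x)\to0.$$

Put $s=n^{\nu/4}$ and $\bar Y=Y1_{\{|Y|\le s\}}$. Write $Y-m(X)=\zeta+R$, where $\zeta=\bar Y-E(\bar Y\mid X)$. Then $R^2\le2s^{2-p}\Phi$, so (7), (9) and (10) give $L(R)\to0$, uniformly in $h\in[n^{-a},h_0]$.

Balls centered at $x$ cut out at most $n$ nonempty subsets of the sample. On each subset, project the vector $(\zeta_i)$ onto the restrictions of $\mathcal P$, a space of dimension at most $D$. Apply Hoeffding's inequality, conditionally on the design, to the coordinates in an orthonormal basis. Almost surely, for large $n$, all these projections have norm at most $s\log n$. Since $K=\int_0^11_{\{K>t\}}\,dt$,

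$$|L(\zeta)|\le\frac{s\log n}{n\lambda}\int_0^1\Big(\sum_{K(X_i)>t}u(X_i)^2\Big)^{1/2}dt\le\frac{s\log n}{\sqrt{n\lambda}}.$$

By (9) this tends to zero uniformly in $h\in[n^{-a},h_0]$, which proves (ii). ∎
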